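# A short proof of the convergence theorem for the continuous-discrete feedback particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $L^p$ error bound of Chen, Luo, Shi and Yau (2022) for the continuous-discrete feedback particle filter (FPF). The filter is compared with a copy that uses the same random inputs and the exact control. The error of the copy is a sum of $n+1$ centred sample means, and the distance between the two ensembles obeys a scalar recursion. The constants are explicit, two of the original hypotheses are not needed, and one term of the original bound disappears. We also examine how far the bound extends to other approximations of the control.

**Keywords:** Nonlinear filtering; feedback particle filter; synchronous coupling; convergence

## 1. Introduction

A filter computes the conditional law of a hidden state from noisy measurements. For linear Gaussian systems this law is given by the recursion of Kalman (1960). For nonlinear systems it is commonly approximated by weighted samples (Gordon et al., 1993). The FPF (Yang et al., 2013, 2014) dispenses with weights and steers each sample by a feedback control. Its error has two sources: the ensemble is finite, and the control is computed approximately.

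Chen et al. (2022, Theorem 3.2) bound both errors in $L^p$, $p\ge2$, for a version that they call the modified FPF. Their proof runs two simultaneous inductions, one for the error and one for the moments of the particles, through the prediction and updating steps. In related work, Al-Jarrah et al. (2023) treat a resampled optimal transport filter for $p=2$ and bounded test functions, assuming filter stability. Jorgensen et al. (2026) prove convergence of transport ensemble filters to their mean-field limits.

The purpose of this paper is to prove the theorem of Chen et al. without that double induction. The proof rests on two observations.

1. If the sampling error is measured on an exactly controlled copy of the filter, no moments have to be propagated. Every particle of the copy has the posterior as its law.
2. The numerical update never increases the variance of the ensemble. Since the exact update is assumed to be close to it, the exact update is almost nonexpansive. This makes the constants deterministic.

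The ingredients are known. Synchronous coupling is classical (Sznitman, 1991), and is used for ensemble filters by Le Gland et al. (2011) and Jorgensen et al. (2026). Telescoping along backward test functions is standard for particle methods (Del Moral, 2004). The variance identity appears in ensemble Kalman inversion (Chada et al., 2020, proof of Theorem 3.5).

The original theorem has two readings. Its statement averages over the observations, but a constant in its proof contains the Bayes normalizing factor and so depends on them. We prove both versions. The distinction matters because the hypothesis on the control error, taken literally, is very restrictive (Remark 3.1).

*Notations:* $|\cdot|$ is the Euclidean norm and $(\nu,\phi)=\int\phi\,d\nu$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|_{p,Y}$ for this norm conditional on the observations.

Section 2 recalls the FPF and Section 3 states the theorem. Section 4 contains the proof, and Section 5 concludes. The appendices concern the scope of the theorem and are not used in its proof.

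## 2. Preliminary

Consider the system
$$
dX_t=a(X_t)\,dt+dB_t,\qquad Y_k=h(X_{t_k})+W_k,\qquad t_k=k\Delta t .
$$
Here $X_t\in\mathbb R^d$, $Y_k\in\mathbb R^m$, the drift $a$ is $L$-Lipschitz, and $h\in C^2$. The initial state $X_0\sim\pi_{0|0}$, the standard Brownian motion $B$ and the standard Gaussian vectors $W_k$ are independent. Let $\pi_{k|j}$ be the law of $X_{t_k}$ given $Y_1,\dots,Y_j$.

### 2.1 Theoretical feedback particle filter

For $\lambda\in[0,1]$, let $\rho_\lambda$ be the probability density proportional to $e^{-\lambda|Y_k-h|^2/2}\pi_{k|k-1}$. A hat denotes an average under $\rho_\lambda$. Let $K=(\nabla\eta_1,\dots,\nabla\eta_m)$ and the gradient field $\Omega$ solve¹
$$
\nabla\cdot(\rho_\lambda\nabla\eta_j)=-(h_j-\hat h_j)\rho_\lambda,\qquad
\nabla\cdot(\rho_\lambda\Omega)=(g-\hat g)\rho_\lambda,\qquad g=\sum_j\nabla\eta_j\cdot\nabla h_j .
$$
The exact control is
$$
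f_k=K\Big[Y_k-\frac{h+\hat h}{2}\Big]+\frac12\Omega .
$$
Let $T_k$ be the map $S(0)\mapsto S(1)$ of the equation $dS/d\lambda=f_k(S,\lambda)$. It depends on the observations and not on any particles. The control is designed so that
$$
T_k\ \text{ maps the law }\ \pi_{k|k-1}\ \text{ to }\ \pi_{k|k} \tag{1}
$$
(Yang, 2014, Theorem 4.2.3). As in Chen et al. (2022), the existence of this control and of the particle trajectories is part of the setting.

### 2.2 Numerical control

In practice, $N$ particles $S^1,\dots,S^N$ follow an approximation $\tilde f_k$ of $f_k$, which may depend on the whole ensemble. Chen et al. (2022, (22)–(25)) use the constant-gain approximation
$$
\tilde f_k(x,\lambda)=\tilde K\Big[Y_k-\frac{h(x)+\bar h}{2}\Big]+\frac12\tilde\Omega,\qquad
\tilde K=\frac1N\sum_iS^i\big(h(S^i)-\bar h\big)^T, \tag{2}
$$
where $\bar h=N^{-1}\sum_ih(S^i)$. The vector $\tilde\Omega$ is another ensemble average. We use only that it is the same for all particles.

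### 2.3 Markov transition kernel

For a continuous path $w$ with $w(0)=0$, let $\Phi(x,w)=z(\Delta t)$, where $z(t)=x+\int_0^ta(z(s))\,ds+w(t)$. The transition kernel of the state is $\kappa\psi(x)=\mathbb E\,\psi(\Phi(x,B))$, and $\pi_{k|k-1}=\pi_{k-1|k-1}\kappa$. Gronwall's inequality gives
$$
|\Phi(x,w)-\Phi(x',w')|\le e^{L\Delta t}\big(|x-x'|+\sup|w-w'|\big). \tag{3}
$$
Every continuous path $z$ starting at $x$ arises from some $w$, so $\Phi(x,\cdot)$ is continuous and onto $\mathbb R^d$. Since Wiener measure has full support, so does the law of $\Phi(x,B)$.

## 3. The convergence analysis of modified FPF

### 3.1 Modified FPF

Take initial particles $\tilde X_0^i\sim\pi_{0|0}$, indices $I_k^i$ uniform on $\{1,\dots,N\}$, and Brownian motions $B_k^i$. All are independent of each other and of the observations. For $k\ge1$ and $1\le i\le N$, the filter performs two steps.

1. *Prediction:* set $S_k^i(0)=\Phi(\tilde X_{k-1}^{I_k^i},B_k^i)$. These are independent draws from $N^{-1}\sum_j\kappa(\cdot\,|\,\tilde X_{k-1}^j)$.
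2. *Updating:* solve $dS_k^i/d\lambda=\tilde f_k(S_k^i,\lambda)$ and set $\tilde X_k^i=S_k^i(1)$.

The output is $\tilde\pi^N_{k|k}=N^{-1}\sum_i\delta_{\tilde X_k^i}$. With the choice (2), this is Algorithm 2 of Chen et al. (2022).

### 3.2 Error analysis

Fix $n\ge0$ and $p\ge2$.

**Assumption 3.1.** The function $\phi$ is $C_\phi$-Lipschitz, and
$$\|\phi\|_{n,p}:=\max_{0\le k\le n}\{1,\|\phi(X_{t_k})\|_p\}<\infty .$$

**Assumption 3.2.** For $1\le k\le n$ there are finite functions $\alpha_k,\beta_k$ of $Y_k$ such that, almost surely, for all $x,y\in\mathbb R^d$, $\lambda\in[0,1]$ and $1\le i\le N$,
$$
|f_k(x,\lambda)-f_k(y,\lambda)|\le\alpha_k|x-y|,\qquad
|(f_k-\tilde f_k)(S_k^i(\lambda),\lambda)|\le\beta_k .
$$

The size of the control error is measured by
$$
\varepsilon_k=\beta_k\frac{e^{\alpha_k}-1}{\alpha_k},\qquad
\gamma_{n,p}=\max_{1\le k\le n}\mathbb E\,\varepsilon_k^p ,
$$
with $\varepsilon_k=\beta_k$ when $\alpha_k=0$, and $\gamma_{0,p}=0$.

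These assumptions are contained in Assumptions 3.1–3.3 of Chen et al., where $\alpha_k,\beta_k,\varepsilon_k^p$ are written $\tilde\gamma_{1k},\tilde\gamma_{2k},\tilde\gamma_{k,p}$. We need neither their Lipschitz condition on $\phi^p$ nor their uniform bound on $\gamma_{n,p}$.

We use the Marcinkiewicz–Zygmund (1937) inequality in the following form. There is a constant $c_p$ such that, for i.i.d. variables $\xi_i\in L^p$,
$$
\Big\|\frac1N\sum_{i=1}^N\xi_i-\mathbb E\xi_1\Big\|_p\le\frac{c_p}{\sqrt N}\|\xi_1\|_p . \tag{4}
$$

**Theorem 3.1 (Main Theorem).** *Let Assumptions 3.1 and 3.2 hold, and put $e_n=(\tilde\pi^N_{n|n},\phi)-(\pi_{n|n},\phi)$.*

*(i) For any approximation $\tilde f_k$ and almost every observation record,*
$$
\|e_n\|_{p,Y}\le\frac{(n+1)c_p}{\sqrt N}(\pi_{n|n},|\phi|^p)^{1/p}
+C_\phi\sum_{k=1}^n\varepsilon_k\prod_{j=k+1}^ne^{L\Delta t+\alpha_j}. \tag{5}
$$

*(ii) For the approximation (2),*
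$$
\mathbb E|e_n|^p\le A_{n|n}\frac{\|\phi\|_{n,p}^p}{N^{p/2}}+B_{n|n}\gamma_{n,p}, \tag{6}
$$
*where $A_{n|n}=2^{p-1}\big((n+1)c_p\big)^p$ and $B_{n|n}=2^{p-1}\big(4nC_\phi e^{nL\Delta t}\big)^p$.*

Part (ii) is Theorem 3.2 of Chen et al. (2022), with zero as the coefficient of their third term $\gamma_{n,p}^{1/p}$. Part (i) is the version with fixed observations.

If the $\alpha_k$ are bounded by a constant, taking $L^p$ norms in (5) gives (6) for every approximation, with a different $B_{n|n}$. This covers linear Gaussian systems, where $f_k$ is affine with a deterministic linear part.

**Remark 3.1.** The original assumption requires $\beta_k$ to be independent of the particles. For the approximation (2) with $N\ge4$, this forces $h$ to be constant (Appendix 2). The statements of practical use are therefore those for general approximations. These are (5) and Proposition A.1, which gives (6) for every bounded Lipschitz $\phi$. Both proofs also allow $\beta_k$ to depend on the particles, with $\|\varepsilon_k\|_{p,Y}$ replacing $\varepsilon_k$ in (5). For arbitrary approximations and unbounded $\phi$, the averaged bound (6) is false (Appendix 3), so a proof of (ii) must use something about (2).

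## 4. Proof of the main theorem

We fix the observations until the last paragraph. The maps $T_k$, the laws $\pi_{k|k}$ and the numbers $\alpha_k,\varepsilon_k$ are then deterministic. Define the exactly controlled copy by
$$
Z_0^i=\tilde X_0^i,\qquad Z_k^i=T_k\big(\Phi(Z_{k-1}^{I_k^i},B_k^i)\big).
$$
By (1), each $Z_k^i$ has law $\pi_{k|k}$.

**1. Sampling error.** Set $\psi_n=\phi$ and $\psi_{k-1}=\kappa(\psi_k\circ T_k)$. These functions are finite and Lipschitz, by (3) and because $T_k$ is $e^{\alpha_k}$-Lipschitz. By (1) and Jensen's inequality,
$$
(\pi_{k|k},\psi_k)=(\pi_{n|n},\phi),\qquad(\pi_{k|k},|\psi_k|^p)\le(\pi_{n|n},|\phi|^p).
$$
Put $M_k=N^{-1}\sum_i\psi_k(Z_k^i)$ and $M_{-1}=(\pi_{n|n},\phi)$. Given the earlier generations, the variables $\psi_k(Z_k^i)$ are i.i.d. with mean $M_{k-1}$. Apply (4) conditionally to each increment $M_k-M_{k-1}$, and sum over $0\le k\le n$:
$$
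\|M_n-(\pi_{n|n},\phi)\|_{p,Y}\le\frac{(n+1)c_p}{\sqrt N}(\pi_{n|n},|\phi|^p)^{1/p}. \tag{7}
$$

**2. Updating.** Let $r(\lambda)$ be the distance from $S_k^i(\lambda)$ to the exact trajectory with the same starting point. Assumption 3.2 gives $r(\lambda)\le\int_0^\lambda(\alpha_kr+\beta_k)$. By Gronwall's inequality,
$$
|\tilde X_k^i-T_k(S_k^i(0))|\le\varepsilon_k. \tag{8}
$$

For the approximation (2), we claim that also
$$
|T_k(x)-T_k(y)|\le|x-y|+3\varepsilon_k\qquad\text{for all }x,y\in\mathbb R^d. \tag{9}
$$
Neither side depends on $N$, so we may work with any $N\ge2$. For $\mathbf x=(x^1,\dots,x^N)$ with mean $\bar x$, let
$$s(\mathbf x)=\Big(\frac1N\sum_i|x^i-\bar x|^2\Big)^{1/2}.$$
This is a seminorm, and $s(\mathbf x)\le\max_i|x^i|$. Terms common to all particles do not affect $s$, so along the flow of (2),
$$
\frac{d}{d\lambda}s^2=-\frac1N\sum_i(S^i-\bar S)^T\tilde K\big(h(S^i)-\bar h\big)=-\operatorname{tr}(\tilde K\tilde K^T)\le0 .
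$$
Together with (8), this shows that the predicted ensemble $x^i=S_k^i(0)$ almost surely satisfies
$$
s\big(T_k(x^1),\dots,T_k(x^N)\big)\le s(\mathbf x)+\varepsilon_k .
$$
That ensemble has full support (Section 2.3) and $T_k$ is continuous, so the inequality holds for every $\mathbf x$. Place $\lfloor N/2\rfloor$ points at $x$ and the rest at $y$. With $\theta=\lfloor N/2\rfloor/N$, we get
$$\sqrt{\theta(1-\theta)}\,\big(|T_k(x)-T_k(y)|-|x-y|\big)\le\varepsilon_k .$$
Since $\theta\in[\frac13,\frac12]$, this proves (9).

**3. Distance between the ensembles.** Let $D_k=\max_i|\tilde X_k^i-Z_k^i|$. Then $D_0=0$ and
$$
|e_n|\le|M_n-(\pi_{n|n},\phi)|+C_\phi D_n. \tag{10}
$$
The two ensembles share their indices and Brownian motions. By (3), corresponding particles are within $e^{L\Delta t}D_{k-1}$ of each other after prediction. Hence (8) gives
$$
D_k\le e^{L\Delta t+\alpha_k}D_{k-1}+\varepsilon_k .
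$$
Iterating this and using (7) and (10) proves (i).

For (ii), use (9) in place of the Lipschitz bound on $T_k$:
$$
D_k\le e^{L\Delta t}D_{k-1}+4\varepsilon_k .
$$
Now average over the observations as well. We obtain $\|D_n\|_p\le4ne^{nL\Delta t}\gamma_{n,p}^{1/p}$, while $\mathbb E(\pi_{n|n},|\phi|^p)\le\|\phi\|_{n,p}^p$. By (7) and (10),
$$
\|e_n\|_p\le\frac{(n+1)c_p}{\sqrt N}\|\phi\|_{n,p}+4nC_\phi e^{nL\Delta t}\gamma_{n,p}^{1/p}.
$$
Taking $p$-th powers gives (6). ∎

## 5. Conclusion

An exactly controlled copy of the modified FPF separates the two sources of error. The sampling error is bounded by the moment inequality for i.i.d. sums, and the control error by a pathwise recursion. This gives the theorem of Chen et al. (2022) with explicit constants, both for fixed observations and on average over them.

## Note

1. The sign in the equation for $\Omega$ is the one for which $\partial_\lambda\rho_\lambda+\nabla\cdot(\rho_\lambda f_k)=0$. It is opposite to the sign printed in (15) of Chen et al. (2022). Section 4 uses only (1), which is their definition of an optimal control.

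## Appendices

These appendices justify Remark 3.1.

### Appendix 1. Bounded test functions

**Proposition A.1.** *Let Assumptions 3.1 and 3.2 hold with $\phi$ bounded, and put $C_0=\sqrt{\Delta t}\,(L+1/\Delta t)$. For any approximation,*
$$
\|e_n\|_p\le\frac{(n+1)c_p\|\phi\|_\infty}{\sqrt N}+n\max\{C_\phi,C_0\|\phi\|_\infty\}\,\gamma_{n,p}^{1/p}.
$$

**Proof.** We use coupling by change of measure (cf. Arnaudon et al., 2006). Let $X$ solve the state equation from $x$. The process $X_t+(1-t/\Delta t)(y-x)$ starts at $y$ and ends at $X_{\Delta t}$. It solves the state equation with an extra drift of size at most $(L+1/\Delta t)|x-y|$. Girsanov's theorem removes this drift at a relative entropy cost of at most $C_0^2|x-y|^2/2$. Pinsker's inequality then gives
$$|\kappa\psi(x)-\kappa\psi(y)|\le C_0\|\psi\|_\infty|x-y| .$$
So every $\psi_k$ of Section 4 is bounded by $\|\phi\|_\infty$ and has Lipschitz constant at most $C_1=\max\{C_\phi,C_0\|\phi\|_\infty\}$.

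Put $\tilde M_k=(\tilde\pi^N_{k|k},\psi_k)$. For $k\ge1$, (8) shows that $\tilde M_k$ is within $C_1\varepsilon_k$ of $N^{-1}\sum_i\psi_k(T_k(S_k^i(0)))$. The latter is an average of conditionally i.i.d. variables with mean $\tilde M_{k-1}$. Also, $\tilde M_0$ is such an average with mean $(\pi_{n|n},\phi)$. Apply (4) and sum over $k$. ∎

### Appendix 2. About Assumption 3.2

Suppose that Assumption 3.2 holds for (2), with $N\ge4$. By continuity and full support, its second inequality holds at $\lambda=0$ for every configuration. Place a fraction $\theta$ of the particles at $x$ and the rest at $y$. Then $\tilde K=\theta(1-\theta)(x-y)(h(x)-h(y))^T$, so
$$
\Big|f_k(x,0)-f_k(y,0)+\tfrac12\theta(1-\theta)|h(x)-h(y)|^2(x-y)\Big|\le2\beta_k .
$$
Comparing $\theta=1/N$ with $\theta=2/N$ shows that $|h(x)-h(y)|^2|x-y|$ is bounded. Hence $h(x)=\lim_{|y|\to\infty}h(y)$ for every $x$, and $h$ is constant.

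### Appendix 3. A counterexample for arbitrary approximations

**Proposition A.2.** *For every $p\ge2$ there are a system, an approximation and a function $\phi$ satisfying Assumptions 3.1 and 3.2 for $n=2$, with $\phi^p$ Lipschitz and $\gamma_{2,p}<\infty$, such that $\mathbb E|e_2|^p=\infty$ for every $N$.*

**Proof.** We build a scalar update that sends certain points very far, and then let an earlier control error move the particles to those points.

*The prior.* Let $b_j=j!$ for $j\ge j_0$, with $j_0$ large, and put
$$P_j=b_j^3+[0,b_j^2],\qquad Q_j=b_j^3+[2b_j^2,10b_j^2].$$
Define $G(0)=0$ and $G'(u)=\exp\big(26\,\mathrm{Leb}([0,u]\cap\bigcup_jP_j)\big)$. Let $\mu$ be the law of $\pm G(E)$, with $E$ standard exponential and an independent fair sign. Since $G(u)\le u\exp(Cu^{2/3})$, all moments of $\mu$ are finite.

Write $u_0(x)=G^{-1}(|x|)$ and $\sigma_0=G'\circ u_0\ge1$, so that $|\sigma_0'|\le26$. The density of $\mu$ is $q_0=e^{-u_0}/(2\sigma_0)$. Let $q$ be the density of $\mu*\mathcal N(0,2)$. For $x\ge0$ put
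$$
F(x)=\int_x^\infty q,\qquad u(x)=-\log(2F(x)),\qquad\sigma=1/u'=F/q .
$$
The logarithms of $q_0$, of $\sigma_0$ and of the tail $F_0$ of $\mu$ are Lipschitz, and $|q_0'|\le27q_0/\sigma_0$. Gaussian convolution therefore gives $q\asymp q_0$, $F\asymp F_0$ and $|q'|\lesssim q_0/\sigma_0$. Thus $u-u_0$ and $\sigma'=-1-Fq'/q^2$ are bounded.

If $u(x)\in Q_j$ with $j$ large, then $F_0$ is exactly exponential on $[x-b_j,x+b_j]$. At such $x$, each of $F$, $\sigma_0q$ and $-\sigma_0^2q'$ equals $F_0(x)\big(c_x+O(e^{-b_j})\big)$, with the same $c_x\asymp1$. Hence $\sigma'(x)=O(e^{-b_j})$.

*The exact control.* Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $[2,10]$, equal to $1$ on $[5,7]$, with $|\chi'|\le2/5$. Set
$$
H(u)=\sum_jb_j\,\chi\Big(\frac{u-b_j^3}{b_j^2}\Big),\qquad h(x)=H(u(|x|)).
$$
Fix an observation $y$ and let $\ell=yH-H^2/2$. Then $|\ell'|\le1/2$ for large $u$. With constants depending on $y$, we also have $|\ell|\lesssim(1+u)^{2/3}$ and $|\ell''|\lesssim(1+u)^{-2/3}$.

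The exact control $v_y$ for the prior $q$ is odd. Integrating the continuity equation gives, for $x\ge0$,
$$
v_y(x,\lambda)=\sigma(x)\,w(u(x)),\qquad
w(u)=\int_0^\infty\big(\ell(u+s)-\hat\ell\big)\,e^{-s+\lambda(\ell(u+s)-\ell(u))}\,ds .
$$
The exponential factor is $O(e^{-s/2})$, and
$$|\ell(u+s)-\hat\ell|\,|\ell'(u+s)-\ell'(u)|\lesssim(1+s)^2 .$$
Therefore $|w|\lesssim1+|\ell|$ and $|w'|\lesssim1$, uniformly in $\lambda$. Since $\ell$ vanishes outside the $Q_j$, the bounds on $\sigma'$ show that $\partial_xv_y=\sigma'w+w'$ is bounded by some finite $\alpha(y)$.

*The update map.* Let $T^y$ be the time-one map of $v_y$, which is odd and increasing. Put
$$
r_j=u^{-1}(b_j^3)=e^{o(b_j^2)},\qquad z_j=u^{-1}(b_j^3+2b_j^2)\ge e^{26b_j^2},
$$
where the last inequality holds for large $j$. Suppose $y\in[7b_j,7b_j+1]$. The posterior density of $u(|x|)$ is proportional to $e^{-u+\ell(u)}$. This function has mass at most $e^{yb_{j-1}}=e^{o(b_j^2)}$ below $u(z_j)$. It has mass at least $e^{-b_j^3+b_j^2}$ on $b_j^3+5b_j^2+[0,1]$.

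For large $j$, the posterior probability of $\{|x|>z_j\}$ thus exceeds $e^{-b_j^3}$, which is the prior probability of $\{|x|>r_j\}$. Hence $T^y(r_j)\ge z_j$. Since $h=0$ with positive prior probability, the observation $Y$ lies in $[7b_j,7b_j+1]$ with probability at least $e^{-25b_j^2}$ for large $j$. Consequently,
$$
\mathbb E\,T^Y(r_j)\ge e^{b_j^2}\qquad\text{for large }j. \tag{A1}
$$

*The filter.* Take $d=2$, $\Delta t=1$ and $a(x)=\frac\pi2(x_2,-x_1)$. One prediction step is then a quarter turn plus standard Gaussian noise. Let $X_0\sim\mu\otimes(\mu*\mathcal N(0,1))$, let the observation function be $h(x_1)$, and let $\phi(x)=(1+|x_1|)^{1/p}$. The coordinates observed at times 1 and 2 are independent with density $q$. So $Y_1,Y_2$ are independent, and $f_k=(v_{Y_k}(x_1,\lambda),0)$ for $k=1,2$.

For a small $c>0$, choose disjoint Borel sets $E_j$ with $P(Y_1\in E_j)=c\,2^{-j}r_j^{-p}$ and with $\alpha$ bounded on their union. Let $\tilde f_1=f_1+(0,r_j)$ when $Y_1\in E_j$, and use the exact control in all other cases. All the stated hypotheses hold, including $\gamma_{2,p}<\infty$.

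Given observations with $Y_1\in E_j$, the first coordinate of each $S_2^i(0)$ exceeds $r_j$ with probability $1/2$. By Jensen's inequality and (A1),
$$
\mathbb E\,(\tilde\pi^N_{2|2},\phi)^p\ge2^{-p}\sum_jc\,2^{-j}r_j^{-p}\,\mathbb E\,T^{Y_2}(r_j)=\infty .
$$
Since $(\pi_{2|2},\phi)\in L^p$, the proposition follows. ∎
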